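\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator*{\plimsup}{p-lim\,sup}
\DeclareMathOperator*{\pliminf}{p-lim\,inf}

\title{A Sharp Covering Lemma for Multiterminal Source Coding\\
with Many Average Distortion Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covering lemma of Yang and Qiu preserves one average distortion. Here the exact rate at which deterministic maps can preserve every family of $K_n$ uniformly bounded average distortions is found, for all finite-alphabet general sources and all sequences $K_n$. If $\frac1n\ln\ln K_n\to\kappa$, the rate is $\max\{\overline I(\bm V;\bm W),\min\{\kappa,\overline H(\bm W)\}\}$ under an explicit condition on the atoms of the source, and no rate suffices when that condition fails. An information-spectrum characterization of achievability is then derived for distributed source coding with decoder side information and $K_n$ such criteria. For $K_n\ge2$ and no side information, the one-criterion formula is shown to remain valid for every family exactly when $\ln\ln K_n=o(n)$ and $P_{X^n}(X^n)\ln K_n\to0$ in probability. When the sources and the side information are independent and memoryless with entropies above $\kappa$, the rates needed to match memoryless test channels on every family are obtained in single-letter form.
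\end{abstract}

\section{Introduction}

In multiterminal source coding, each of $M$ encoders sees one of $M$ correlated sources, and a single decoder combines their messages with its side information to meet given fidelity requirements. The theorems of Slepian and Wolf \cite{SW} and of Wyner and Ziv \cite{WZ} settle two special cases for memoryless sources, and the Berger--Tung scheme \cite{Berger} gives an inner bound for the full problem. Information-spectrum methods \cite{Han} carried the two special cases over to general sources \cite{MK,IM}. Yang and Qiu \cite{YQ1} then obtained a general formula for $M$ terminals under a fixed number of \emph{maximum} distortion criteria. Muramatsu \cite{Mur} gave another formula for such criteria, and Li and Anantharam \cite{LA} gave one-shot bounds on the excess distortion probability.

For \emph{average} distortion, Yang and Qiu \cite{YQ2} proved a covering lemma and a two-terminal formula with one criterion, and observed that their method cannot treat a second. If encoders and decoder share enough randomness, soft covering \cite{Cuff,SCP} reproduces the whole joint distribution, and hence any number of criteria. The difficulty is to pass to a deterministic code, since each realization of a random code may violate a different criterion. Sampling the shared randomness as in \cite{Ahl,New} adds about $\ln\ln K$ nats to a message for $K$ criteria, and still leaves the encoder random. Raginsky \cite{Rag} treats classes of single-letter criteria for memoryless sources. We know of no earlier result that determines the cost of several average criteria for general sources and deterministic codes.

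In this paper we determine that cost, for finite alphabets and uniformly bounded distortions as in \cite{YQ2}. Section~\ref{sec:cover} gives a covering lemma for any number of criteria, with a matching converse (Theorem~\ref{th:cover}). It shows that the rate involves a maximum of the information density and $\ln\ln K$, rather than their sum. Section~\ref{sec:msc} extends the coding theorem of \cite{YQ2} to $M$ terminals, side information and any number of criteria (Theorem~\ref{th:region}). In the absence of side information, it also finds exactly when the formula of \cite{YQ2} needs no correction (Theorem~\ref{th:valid}). Like their predecessors, these two results are multi-letter formulas. A single-letter answer is given for independent memoryless sources and side information of large enough entropy (Theorem~\ref{th:single}).

\section{Covering Lemma}\label{sec:cover}

All alphabets are finite, logarithms are natural, and distortions are scaled to lie in $[0,1]$. Source symbols of probability zero are ignored. We start from the lemma that is to be strengthened.

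\begin{lemma}[Lemma 2 in \cite{YQ2}]\label{le:YQ}
Suppose that $U_n-V_n-W_n$ is a Markov chain, $\Pr\{(U_n,W_n)\in A_n\}\to1$, and $d_n:\mathcal U_n\times\mathcal W_n\to[0,1]$. For each $\gamma>0$ there are random functions $F_n:\mathcal V_n\to\mathcal W_n$, with at most $\lceil e^{n(\overline I(\bm V;\bm W)+\gamma)}\rceil$ values, such that $\Pr\{(U_n,F_n(V_n))\in A_n\}\to1$ and
\[
\limsup_{n\to\infty}\bigl(E[d_n(U_n,F_n(V_n))]-E[d_n(U_n,W_n)]\bigr)\le0 .
\]
\end{lemma}

Here $\plimsup\xi_n\eqdef\inf\{a:\Pr\{\xi_n>a\}\to0\}$ and $\pliminf\xi_n\eqdef-\plimsup(-\xi_n)$. With $i(v;w)\eqdef\ln\bigl(P_{W|V}(w|v)/P_W(w)\bigr)$, the spectral rates are
\[
\overline I(\bm V;\bm W)\eqdef\plimsup_{n\to\infty}\frac1n\,i(V_n;W_n),\qquad
\overline H(\bm W)\eqdef\plimsup_{n\to\infty}\frac1n\ln\frac1{P_{W_n}(W_n)} .
\]
For a number $K\ge1$ of criteria we always write $\lambda=\ln K$. We define
\begin{align}
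c_K(v;w)&\eqdef\max\Bigl\{i(v;w),\ \min\Bigl\{\ln\lambda,\ \ln\frac1{P_W(w)}\Bigr\}\Bigr\},\label{eq:c}\\
\alpha_K(V;W)&\eqdef E\bigl[(1-P_{W|V}(W|V))\min\{1,\lambda P_V(V)\}\bigr],\label{eq:alpha}
\end{align}
where $\ln0=-\infty$. The second quantity measures how random $W$ remains on symbols $v$ whose probability is of order $1/\lambda$ or more. Note that $c_1=i$ and $\alpha_1=0$.

\begin{theorem}\label{th:cover}
For random pairs $(V_n,W_n)$, integers $K_n\ge1$ and $R\in[0,\infty)$, the following are equivalent.

\textnormal{(a)} For all $U_n$ with $U_n-V_n-W_n$, all sets $A_n$ with $\Pr\{(U_n,W_n)\in A_n\}\to1$, and all functions $d_{n,k}:\mathcal U_n\times\mathcal W_n\to[0,1]$, $1\le k\le K_n$, there are deterministic maps $f_n:\mathcal V_n\to\mathcal W_n$ such that
\begin{gather*}
\limsup_{n\to\infty}\frac1n\ln|f_n(\mathcal V_n)|\le R,\qquad
\lim_{n\to\infty}\Pr\{(U_n,f_n(V_n))\in A_n\}=1,\\
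\limsup_{n\to\infty}\max_{k\le K_n}\bigl(E[d_{n,k}(U_n,f_n(V_n))]-E[d_{n,k}(U_n,W_n)]\bigr)\le0 .
\end{gather*}

\textnormal{(b)} $\alpha_{K_n}(V_n;W_n)\to0$ and $R\ge\plimsup\frac1nc_{K_n}(V_n;W_n)$.

\noindent If $\frac1n\ln\ln K_n\to\kappa$, the bound on $R$ in \textnormal{(b)} equals $\max\{\overline I(\bm V;\bm W),\min\{\kappa,\overline H(\bm W)\}\}$.
\end{theorem}

Lemma~\ref{le:YQ} follows from the direct part with $K_n=1$. The proof uses three one-shot lemmas, in which $0<\epsilon\le1$ is a parameter. The first is a standard Chernoff estimate.

\begin{lemma}\label{le:max}
For each $k\le K$, let $(\xi_{k,j})_j$ be finitely many independent nonnegative random variables with $\sum_jE[\xi_{k,j}]\le1$. Assume that each of them is constant or satisfies $\lambda\xi_{k,j}\le\epsilon^2$. Then
\[
E\Bigl[\max_k\sum_j(\xi_{k,j}-E[\xi_{k,j}])\Bigr]\le2\epsilon .
\]
\end{lemma}

\begin{proof}
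The left side is zero if $K=1$. Otherwise put $\theta=\lambda/\epsilon$. A nonconstant term has $0\le\theta\xi\le\epsilon$, so $e^{\theta\xi}\le1+(1+\epsilon)\theta\xi$. Hence $E[e^{\theta(\xi-E[\xi])}]\le e^{\epsilon\theta E[\xi]}$, which also holds for constant terms. By independence and Jensen's inequality, the left side is at most $\theta^{-1}\ln(Ke^{\epsilon\theta})=2\epsilon$.
\end{proof}

Call $v$ \emph{light} if $\lambda P_V(v)\le\epsilon^2$, and \emph{heavy} otherwise. We record a consequence of Lemma~\ref{le:max} for later use. Suppose that an encoder or decoder knows $V$ and uses a private random seed $\omega$. The $k$th average distortion then has the form $\sum_vP_V(v)E[G_k(v,\omega)]$ with $0\le G_k\le1$. Draw an independent seed $\omega_v$ for each $v$, and apply Lemma~\ref{le:max} to those terms $P_V(v)G_k(v,\omega_v)$ for which $v$ is light or the seed is unused. Some choice of the seeds makes the device deterministic while raising each of the $K$ distortions by at most
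\begin{equation}\label{eq:round}
2\epsilon+\Pr\{V\text{ is heavy and the seed is used at }V\}.
\end{equation}
We call this \emph{rounding with respect to $V$}.

The next lemma contains the construction. Give the symbols $w\in\mathcal W$ independent marks $T_w$, uniform on $(0,1)$, and define the nested codebooks
\[
\mathcal C(\ell)\eqdef\{w:T_w\le\epsilon^{-2}e^{\ell}P_W(w)\},\qquad\ell\in\mathbb R .
\]

\begin{lemma}\label{le:thin}
There is a random function $F:\mathcal V\to\mathcal W\cup\{*\}$, jointly distributed with the marks, that has the following properties.

\textnormal{(i)} If $F(v)=w\ne*$, then $P_{W|V}(w|v)>0$ and $w\in\mathcal C(c_K(v;w))$.

\textnormal{(ii)} $\Pr\{F(v)=w\}\le P_{W|V}(w|v)$ for $w\ne*$, and $\Pr\{F(v)=*\}\le\epsilon$.

\textnormal{(iii)} For any $g_1,\dots,g_K:\mathcal V\times\mathcal W\to[0,1]$, extended by $g_k(v,*)=0$,
\[
E\Bigl[\max_k\Bigl(\sum_vP_V(v)g_k(v,F(v))-E[g_k(V,W)]\Bigr)\Bigr]\le4\epsilon+\epsilon^{-2}\alpha_K(V;W).
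\]
\end{lemma}

\begin{proof}
For pairs with $P_{W|V}(w|v)>0$, set
\[
\pi(v,w)\eqdef\min\{1,\epsilon^{-2}e^{c_K(v;w)}P_W(w)\},\qquad
q(v,w)\eqdef\frac{P_{W|V}(w|v)}{\pi(v,w)}\,1\{T_w\le\pi(v,w)\},
\]
and set $q=0$ for the other pairs. By \eqref{eq:c},
\begin{equation}\label{eq:rho}
e^{c_K(v;w)}P_W(w)=\max\bigl\{P_{W|V}(w|v),\ \min\{1,\lambda P_W(w)\}\bigr\}.
\end{equation}
Let $s(v)=\sum_wq(v,w)$. Given the marks, choose the values $F(v)$ independently, taking $w$ with probability $q(v,w)/\max\{1,s(v)\}$ and $*$ with the remaining probability $(1-s(v))^+$.

Property (i) is clear. Since $E[q(v,w)]=P_{W|V}(w|v)$, the first half of (ii) holds and $E[s(v)]=1$. By \eqref{eq:rho},
\[
\operatorname{Var}s(v)\le\sum_{w:\,\pi(v,w)<1}\frac{P_{W|V}(w|v)^2}{\pi(v,w)}\le\epsilon^2 ,
\]
so $E[(1-s(v))^+]\le\epsilon$. This completes (ii).

For (iii), we split the difference into the contributions of heavy and light symbols. If $F(v)=w\ne*$, then for every $k$
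\[
g_k(v,F(v))-E[g_k(v,W)\mid V=v]\le1-P_{W|V}(w|v),
\]
and if $F(v)=*$ the left side is nonpositive. By (ii) and \eqref{eq:alpha}, the expected maximum of the heavy contribution is therefore at most
\[
\sum_{v\text{ heavy}}\sum_wP_{VW}(v,w)(1-P_{W|V}(w|v))\le\epsilon^{-2}\alpha_K(V;W).
\]
For the light symbols, put $\xi_{k,w}=\sum_{v\text{ light}}P_V(v)q(v,w)g_k(v,w)$. Given the marks, the sum $\sum_{v\text{ light}}P_V(v)g_k(v,F(v))$ satisfies the assumptions of Lemma~\ref{le:max}, and its conditional mean is at most $\sum_w\xi_{k,w}$. Hence
\begin{equation}\label{eq:light}
E\Bigl[\max_k\Bigl(\sum_{v\text{ light}}P_V(v)g_k(v,F(v))-\sum_w\xi_{k,w}\Bigr)\Bigr]\le2\epsilon .
\end{equation}
The variable $\xi_{k,w}$ depends only on $T_w$, and $\sum_wE[\xi_{k,w}]=E[g_k(V,W)1\{V\text{ light}\}]\le1$. If $\lambda P_W(w)\ge\epsilon^2$, then \eqref{eq:rho} gives $\pi(v,w)=1$ for all $v$, so $\xi_{k,w}$ is constant. Otherwise \eqref{eq:rho} gives $\pi(v,w)\ge\lambda P_W(w)/\epsilon^2$, so $\lambda\xi_{k,w}\le\epsilon^2$. A second use of Lemma~\ref{le:max} thus replaces $\sum_w\xi_{k,w}$ in \eqref{eq:light} by its mean, at a further cost of $2\epsilon$.
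\end{proof}

Now define the worst excess distortion of the best map with $L$ values,
\[
\Delta(L,K)\eqdef\max_{g_1,\dots,g_K}\ \min_{f:\,|f(\mathcal V)|\le L}\ \max_k\bigl(E[g_k(V,f(V))]-E[g_k(V,W)]\bigr)\ge0,
\]
where $g_k:\mathcal V\times\mathcal W\to[0,1]$. A family with fewer than $K$ members is understood to be padded by repetition.

\begin{lemma}\label{le:oneshot}
For integers $L,K\ge1$ and real $N\ge3$,
\begin{align}
\Delta(L,K)&\le\Pr\{c_K(V;W)>\ln N\}+6\epsilon+\epsilon^{-2}\alpha_K(V;W)\quad\text{if }L\ge1+N\epsilon^{-3},\label{eq:up}\\
\Delta(L,K)&\ge\Pr\{c_K(V;W)>\ln N\}-2L/N,\label{eq:low1}\\
\Delta(L,K)&\ge\alpha_K(V;W)/12.\label{eq:low2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:up}, take $F$ from Lemma~\ref{le:thin}, independent of $V$, and let $\mathcal C=\mathcal C(\ln N)$. Since $E[|\mathcal C|]\le N\epsilon^{-2}$, we have $\Pr\{|\mathcal C|>N\epsilon^{-3}\}\le\epsilon$. Put $f(v)=F(v)$ if $F(v)\in\mathcal C$ and $|\mathcal C|\le N\epsilon^{-3}$, and let $f(v)$ be a fixed symbol otherwise. Then $f$ has at most $L$ values, and (i) and (ii) give
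\[
\Pr\{f(V)\ne F(V)\}\le\Pr\{c_K(V;W)>\ln N\}+2\epsilon .
\]
Adding (iii) and selecting a realization proves \eqref{eq:up}.

For \eqref{eq:low1}, suppose first that $\lambda\le N$. The event in \eqref{eq:low1} is then $\{i(V;W)>\ln N\}$. Use the single criterion
\begin{equation}\label{eq:test}
g(v,w)=1\{P_{W|V}(w|v)\le NP_W(w)\}.
\end{equation}
Markov's inequality gives $\Pr\{g(V,w)=0\}\le1/N$ for each fixed $w$. Thus $E[g(V,f(V))]\ge1-L/N$ for every $f$ with at most $L$ values, while $E[g(V,W)]=1-\Pr\{i(V;W)>\ln N\}$.

Suppose next that $\lambda>N$. Since $i(v;w)\le-\ln P_W(w)$, the event is now $\{W\in\mathcal B\}$, where $\mathcal B=\{w:P_W(w)<1/N\}$. Divide $\mathcal B$ greedily into groups of probability less than $2/N$, all but at most one of which have probability at least $1/N$. There are at most $N+1$ groups. For every union $\Gamma$ of at most $L$ groups, take the criterion $g_\Gamma(v,w)=1\{w\notin\mathcal B\setminus\Gamma\}$. There are at most $2^{N+1}\le e^N<K$ of these, and each has $E[g_\Gamma(V,W)]\le1-P_W(\mathcal B)+2L/N$. The range of $f$ meets at most $L$ groups, so $g_\Gamma(V,f(V))\equiv1$ for some $\Gamma$. This proves \eqref{eq:low1}.

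For \eqref{eq:low2}, we may assume $K\ge2$. Let $u(v)=1-\sum_wP_{W|V}(w|v)^2$. For a uniformly random subset $B\subseteq\mathcal W$, the product $P_{W|V}(B|v)P_{W|V}(B^c|v)$ has mean $u(v)/4$. So there is a set $B_v$ for which both factors are at least $u(v)/4$. Put $J=\lfloor\log_2K\rfloor\ge\lambda/2$. Let $\mathcal H$ consist of the $J$ symbols with the largest $P_V(v)u(v)$, or of all symbols if there are fewer, and let $\beta=\sum_{v\in\mathcal H}P_V(v)u(v)$. Outside $\mathcal H$ we have $P_V(v)u(v)\le\beta/J$, and hence
\[
\alpha_K(V;W)=\sum_vP_V(v)u(v)\min\{1,\lambda P_V(v)\}\le\beta+\lambda\beta/J\le3\beta .
\]
Take the at most $2^J\le K$ criteria $1\{v\in\mathcal H,\,w\in B'_v\}$, one for each choice of sets $B'_v\in\{B_v,B_v^c\}$, $v\in\mathcal H$. For any $f$, the choice with $f(v)\in B'_v$ for all $v\in\mathcal H$ has excess at least $\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
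Write $\Delta_n$ for the function $\Delta$ of the pair $(V_n,W_n)$.

Assume (a). Fix $\gamma>0$ and let $L_n=\lceil e^{n(R+\gamma)}\rceil$. Apply (a) with $U_n=V_n$, with $A_n$ the whole space, and with criteria attaining $\Delta_n(L_n,K_n)$. This gives $\Delta_n(L_n,K_n)\to0$. As $\gamma$ is arbitrary, (b) follows from \eqref{eq:low2} and from \eqref{eq:low1} with $N=e^{n(R+2\gamma)}$.

Assume (b). By \eqref{eq:up} with $N=e^{n(R+\gamma)}$, we have $\limsup_n\Delta_n(\lceil e^{n(R+2\gamma)}\rceil,K_n)\le6\epsilon$ for all $\gamma$ and $\epsilon$. A diagonal argument gives $L_n$ with $\limsup\frac1n\ln L_n\le R$ and $\Delta_n(L_n,K_n)\to0$. As in \cite{IM,YQ2}, average out $U_n$ by setting
\[
g_k(v,w)=E[d_{n,k}(U_n,w)\mid V_n=v],\qquad a(v,w)=\Pr\{(U_n,w)\notin A_n\mid V_n=v\}.
\]
By the Markov condition, $E[g_k(V_n,W_n)]=E[d_{n,k}(U_n,W_n)]$ and $E[a(V_n,W_n)]\to0$. Define $\theta_n>0$ by $\theta_n^2=\Delta_n(L_n,K_n)+E[a(V_n,W_n)]+1/n$, so that $\theta_n\to0$. For large $n$, apply the definition of $\Delta_n$ to the $K_n$ criteria $\theta_ng_k+(1-\theta_n)a$. We obtain a map $f_n$ with at most $L_n$ values whose excess $e_k$ for $d_{n,k}$ satisfies
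\[
\theta_ne_k+(1-\theta_n)\Pr\{(U_n,f_n(V_n))\notin A_n\}\le\theta_n^2,\qquad k\le K_n .
\]
Thus $e_k\le\theta_n$. Since $e_k\ge-1$, the probability also tends to zero, which proves (a). The last assertion of the theorem is immediate from \eqref{eq:c}.
\end{proof}

\begin{remark}
Let the pair be memoryless and $K_n=\lceil\exp(e^{n\kappa})\rceil$. For $0\le\kappa<H(V)$, the optimal rate is $\max\{I(V;W),\min\{\kappa,H(W)\}\}$. In particular, doubly exponentially many criteria cost no more than one as long as $\kappa<I(V;W)$. For $\kappa>H(V)$, no rate suffices unless $W$ is a function of $V$.
\end{remark}

\begin{remark}
Lemma~\ref{le:thin} combines a likelihood encoder \cite{Cuff,SCP} with independent marks like those of the Poisson representation used in \cite{LA}. The point of the particular $\pi$ is that no mark can move a criterion by more than $\epsilon^2/\lambda$. Removing randomization when there are no atoms goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. It is studied for compression with a realism constraint in \cite{HWG}. Rounding on light symbols, and the obstruction caused by heavy ones, also appear in the work of Noarov and Roth on predictors \cite{NR}.
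\end{remark}

\section{Multiterminal Source Coding}\label{sec:msc}

Fix $M\ge1$. The sources $X^n=(X_1^n,\dots,X_M^n)$ and the side information $S^n$ have an arbitrary joint distribution on $\mathcal X_1^n\times\dots\times\mathcal X_M^n\times\mathcal S^n$. A code consists of deterministic encoders $\phi_n^{(m)}:\mathcal X_m^n\to\{1,\dots,L_n^{(m)}\}$ and a deterministic decoder $\psi_n$, which maps the messages and $S^n$ to a reproduction $Y_n$ in a finite set $\mathcal Y_n$. A \emph{family of criteria} consists of functions $d_{n,k}(x,s,y)\in[0,1]$ and levels $D_{n,k}$, for $1\le k\le K_n$. A tuple $(R_1,\dots,R_M)\in[0,\infty)^M$ is \emph{$fa$-achievable} for the family if some sequence of codes satisfies
\[
\limsup_{n\to\infty}\frac1n\ln L_n^{(m)}\le R_m\quad(1\le m\le M),\qquad
\limsup_{n\to\infty}\max_{k\le K_n}\bigl(E[d_{n,k}(X^n,S^n,Y_n)]-D_{n,k}\bigr)\le0 .
\]

A \emph{test system} for the family is a sequence of finite-valued variables $Z_n=(Z_n^{(1)},\dots,Z_n^{(M)})$ and functions $h_n$ such that
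\begin{gather}
P_{X^nS^nZ_n}=P_{X^nS^n}\prod_{m}P_{Z_n^{(m)}|X_m^n},\label{eq:markov}\\
\limsup_{n\to\infty}\max_{k\le K_n}\bigl(E[d_{n,k}(X^n,S^n,h_n(Z_n,S^n))]-D_{n,k}\bigr)\le0.\label{eq:dist}
\end{gather}
We often drop $n$ and write $X_m$, $S$, $Z_m$ and $Z_A=(Z_m)_{m\in A}$. For nonempty $A\subseteq\{1,\dots,M\}$, put $R_A=\sum_{m\in A}R_m$ and
\[
j_A(z,s)\eqdef\ln\frac{P_{Z_A|Z_{A^c}S}(z_A|z_{A^c},s)}{\prod_{m\in A}P_{Z_m}(z_m)} .
\]

\begin{theorem}\label{th:region}
For any such sources, any sequence $K_n\ge1$ and any family of criteria, $(R_1,\dots,R_M)$ is $fa$-achievable if and only if some test system satisfies
\begin{gather}
\lim_{n\to\infty}\alpha_{K_n}(X_m^n;Z_n^{(m)})=0\quad\text{for every }m,\label{eq:atom}\\
R_A\ge\plimsup_{n\to\infty}\frac1n\Bigl(\sum_{m\in A}c_{K_n}(X_m^n;Z_n^{(m)})-j_A(Z_n,S^n)\Bigr)\quad\text{for every nonempty }A.\label{eq:rate}
\end{gather}
\end{theorem}

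\begin{proof}
The converse is the usual one. Given codes, take $Z_m=\phi_n^{(m)}(X_m)$ and $h_n=\psi_n$. Then $\alpha_K(X_m;Z_m)=0$ and $c_K(X_m;Z_m)=-\ln P_{Z_m}(Z_m)$. The bracket in \eqref{eq:rate} is therefore $-\ln P_{Z_A|Z_{A^c}S}(Z_A|Z_{A^c},S)$, which exceeds $\sum_{m\in A}\ln L_n^{(m)}+n\gamma$ with probability at most $e^{-n\gamma}$.

For the direct part, fix $\gamma>0$ and $0<\epsilon\le1$, let $n$ be large, and write $c_m=c_K(X_m;Z_m)$.

First, we show that $\Pr\{|c_m|>n^2\}\to0$. Outside an event of probability at most $2e^{-n}$,
\[
-n\le i(X_m;Z_m)\le-\ln P_{X_m}(X_m)\le n(1+\ln|\mathcal X_m|).
\]
Since $i\le c_K\le\max\{i,\ln\lambda\}$, this suffices when $\lambda\le e^{n^2}$. When $\lambda>e^{n^2}$, the same inequalities give $\lambda P_{X_m}(X_m)\ge1$. Then $P_{Z_m|X_m}(Z_m|X_m)\ge1/2$ outside a further event of probability at most $2\alpha_K(X_m;Z_m)$, and so $c_m\le-\ln P_{Z_m}(Z_m)\le i(X_m;Z_m)+\ln2$. The claim follows from \eqref{eq:atom}. Together with \eqref{eq:rate}, it shows that the set $\mathcal G$ of triples $(x,s,z)$ of positive probability satisfying
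\[
|c_m|\le n^2\ \text{ for all }m,\qquad\sum_{m\in A}c_m-j_A\le n(R_A+\gamma)\ \text{ for all }A
\]
has probability tending to one.

Second, we construct a random code. For each $m$, take the codebooks $\mathcal C_m(\ell)$ and the function $F_m$ of Lemma~\ref{le:thin} for the pair $(X_m,Z_m)$. Also assign the values of $Z_m$ independently and uniformly to $\lceil e^{n(R_m+2\gamma)}\rceil$ bins. The $M$ constructions, the $M$ bin assignments and $(X,S)$ are mutually independent. Encoder $m$ sends the bin of $\hat Z_m=F_m(X_m)$, or the first bin if $\hat Z_m=*$.

Call $z$ \emph{admissible} for $s$ if $P_{ZS}(z,s)>0$ and there are integers $\ell_1,\dots,\ell_M\in[-n^2,n^2]$ such that, for every nonempty $A$,
\begin{equation}\label{eq:adm}
z_m\in\mathcal C_m(\ell_m)\ \ (m\in A),\qquad\sum_{m\in A}\ell_m-j_A(z,s)\le n(R_A+\gamma)+M .
\end{equation}
If the received bins contain exactly one tuple $z$ admissible for $S$, the decoder outputs $h(z,S)$. Otherwise it outputs a fixed symbol.

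Next, we bound the probability that $\hat Z$ is not recovered. By Lemma~\ref{le:thin}(ii),
\[
\Pr\{(X,S,\hat Z)\notin\mathcal G\}\le M\epsilon+\Pr\{(X,S,Z)\notin\mathcal G\}=M\epsilon+o(1).
\]
If $(X,S,\hat Z)\in\mathcal G$, then $\hat Z$ is admissible with $\ell_m=\lceil c_K(X_m;\hat Z_m)\rceil$, by Lemma~\ref{le:thin}(i). To count its competitors, let $\mathcal L_A(z_{A^c},s)$ be the set of $z_A$ for which $P_{ZS}(z,s)>0$ and \eqref{eq:adm} holds for this $A$ with some integers $\ell_m\in[-n^2,n^2]$, $m\in A$. For fixed $z$, $s$ and $\ell_m$ that satisfy the inequality in \eqref{eq:adm}, the membership conditions hold with probability at most
\[
\prod_{m\in A}\epsilon^{-2}e^{\ell_m}P_{Z_m}(z_m)\le\epsilon^{-2M}e^{n(R_A+\gamma)+M}P_{Z_A|Z_{A^c}S}(z_A|z_{A^c},s).
\]
The pair $(\hat Z_{A^c},S)$ is independent of the marks of the terminals in $A$. Summing over $z_A$ and the $\ell_m$, we get
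\[
E\bigl[|\mathcal L_A(\hat Z_{A^c},S)|\bigr]\le(2n^2+1)^M\epsilon^{-2M}e^{n(R_A+\gamma)+M},
\]
where the list is empty if $\hat Z_{A^c}$ contains a $*$. An admissible tuple that differs from $\hat Z$ exactly on $A$ has its $A$-part in this list. It falls in the same bins as $\hat Z$ with conditional probability at most $e^{-n(R_A+2\gamma)}$. A union bound over the lists shows that the total failure probability is at most $M\epsilon+o(1)$.

Finally, we estimate the distortions. Let $\tilde d_k(x,s,z)=d_{n,k}(x,s,h(z,s))$, and let $\tilde d_k=0$ if $z$ contains a $*$. For $0\le m\le M$, put
\[
\Phi_k^{(m)}=E\bigl[\tilde d_k(X,S,\hat Z_1,\dots,\hat Z_m,Z_{m+1},\dots,Z_M)\bigm|F_1,\dots,F_m\bigr],
\]
where $(X,S,Z)$ is independent of the code. For fixed $F_1,\dots,F_{m-1}$, define
\[
g_k(x,z)=E\bigl[\tilde d_k(X,S,\hat Z_1,\dots,\hat Z_{m-1},z,Z_{m+1},\dots,Z_M)\bigm|X_m=x\bigr].
\]
Then $\Phi_k^{(m)}=\sum_xP_{X_m}(x)g_k(x,F_m(x))$, and $\Phi_k^{(m-1)}=E[g_k(X_m,Z_m)]$ by \eqref{eq:markov}. Lemma~\ref{le:thin}(iii) and \eqref{eq:atom} now give
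\[
E\bigl[\max_k(\Phi_k^{(M)}-\Phi_k^{(0)})\bigr]\le\sum_{m=1}^ME\bigl[\max_k(\Phi_k^{(m)}-\Phi_k^{(m-1)})\bigr]\le4M\epsilon+o(1).
\]
For each realization of the code, the $k$th distortion is at most $\Phi_k^{(M)}$ plus the failure probability of that realization. Hence some realization has its $k$th distortion at most $\Phi_k^{(0)}+5M\epsilon+o(1)$, uniformly in $k$. By \eqref{eq:dist}, a diagonal argument with $\epsilon,\gamma\to0$ completes the proof.
\end{proof}

\begin{remark}\label{re:BT}
Take memoryless sources and test channels, with $K_n=\lceil\exp(e^{n\kappa})\rceil$ and $0\le\kappa<\min_mH(X_m)$. Then \eqref{eq:atom} holds, and in single-letter notation \eqref{eq:rate} reads
\[
R_A\ge I(X_A;Z_A|Z_{A^c},S)+\sum_{m\in A}\bigl(\min\{\kappa,H(Z_m)\}-I(X_m;Z_m)\bigr)^+ .
\]
So if $\kappa<\min_mI(X_m;Z_m)$, the Berger--Tung rates suffice for any $K_n$ criteria that the test channels meet, additive or not.
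\end{remark}

We now compare \eqref{eq:rate} with the condition
\begin{equation}\label{eq:old}
R_A\ge\sum_{m\in A}\overline I(\bm X_m;\bm Z^{(m)})-\pliminf_{n\to\infty}\frac1nj_A(Z_n,S^n)\quad\text{for every nonempty }A .
\end{equation}
For $M=2$ and constant $S^n$, these are the three inequalities of \cite[Theorem 1]{YQ2}. Say that \emph{the one-criterion formula is valid} for a family if the $fa$-achievable tuples are exactly those that satisfy \eqref{eq:old} for some test system.

Every achievable tuple satisfies \eqref{eq:old}. Indeed, when the $Z_m$ are the messages we have $\overline I(\bm X_m;\bm Z^{(m)})\le R_m$, and $\Pr\{j_A<-n\gamma\}\le e^{-n\gamma}$ always holds. For $K_n=1$, condition \eqref{eq:atom} is void and \eqref{eq:old} implies \eqref{eq:rate}. Thus Theorem~\ref{th:region} contains the theorem of \cite{YQ2}. The next result says how far the formula extends. Its condition on atoms concerns only the joint source, so an individual encoder may see no randomness at all.

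\begin{theorem}\label{th:valid}
Let $K_n\ge2$. The one-criterion formula is valid for every family of $K_n$ criteria, on any reproduction alphabets, if
\begin{equation}\label{eq:cond}
\frac1n\ln\ln K_n\to0\qquad\text{and}\qquad P_{X^nS^n}(X^n,S^n)\ln K_n\to0\ \text{ in probability}.
\end{equation}
Conversely, if $S^n$ is constant and \eqref{eq:cond} fails, then the formula is invalid for some family of $K_n$ criteria with $\mathcal Y_n=\{0,1\}^n$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:cond}, and let a test system satisfy \eqref{eq:old}. Append to each $X_m^n$ its own independent uniform $n$-bit string, which the criteria and the test channels ignore. For the enlarged sources, $\alpha_K\le\lambda2^{-n}\to0$. Also $c_K\le\max\{i,\ln\lambda\}$ and $\overline I\ge0$, so $\plimsup\frac1nc_K(X_m;Z_m)\le\overline I(\bm X_m;\bm Z^{(m)})$ and \eqref{eq:rate} holds. Theorem~\ref{th:region} thus gives codes with the required rates and distortions whose encoders use independent private seeds. It remains to remove the seeds.

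Fix $\epsilon$ and put $\tau=\epsilon^2/(2\lambda)$. Call $x\in\mathcal X_m^n$ \emph{frequent} if $P_{X_m}(x)\ge\tau$. Let each frequent word form a cell by itself. Group the other words greedily into cells of probability less than $2\tau$, all but at most one of which have probability at least $\tau$. There are at most $1+1/\tau=e^{o(n)}$ cells, so encoder $m$ can send the cell of $X_m$ without increasing its rate. If $X_m$ is not frequent, the encoder also sends its original message. If $X_m$ is frequent, the decoder learns $X_m$ from the cell and draws that message itself. The distribution of $(X,S,Y)$ is unchanged.

Encoder $m$ now uses its seed only on light words. By \eqref{eq:round}, rounding the encoders one after another, each with respect to its own source, costs at most $2M\epsilon$. Then round the decoder with respect to the variable $V$ made up of the $M$ cells and $S$. A value of $V$ that includes a cell of infrequent words has probability less than $2\tau$, so it is light. Every other value of $V$ is a single value of $(X,S)$. This last rounding therefore costs at most
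\[
2\epsilon+\Pr\{\lambda P_{XS}(X,S)>\epsilon^2\}=2\epsilon+o(1).
\]
Letting $\epsilon\to0$ slowly proves achievability.

For the converse, let $Z_n^{(1)}$ be uniform on $\{0,1\}^n$ and independent of $X^n$. Let the other $Z_n^{(m)}$ be constant, and let $h_n$ output $Z_n^{(1)}$. For any functions $d_{n,k}$, take as levels their means under this system. Then \eqref{eq:old} holds at zero rates. If the formula is valid for all these families, each of them is met by a function of $X^n$ with $e^{o(n)}$ values. This is statement (a) of Theorem~\ref{th:cover} for $V_n=X^n$, $W_n=Z_n^{(1)}$ and $R=0$, in the case where $U_n=V_n$ and $A_n$ is the whole space. Only that case was used to derive (b). Hence
\[
(1-2^{-n})E[\min\{1,\lambda P_{X^n}(X^n)\}]\to0,\qquad\limsup_{n\to\infty}\min\Bigl\{\frac{\ln\lambda}n,\ln2\Bigr\}\le0 .
\]
Since $\lambda\ge\ln2$, these two relations give \eqref{eq:cond}.
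\end{proof}

\begin{remark}
For a fixed $K\ge2$, condition \eqref{eq:cond} says only that the largest atom of $(X^n,S^n)$ tends to zero. Even this case cannot be read off from the one-criterion regions of weighted sums, because the achievable levels need not form a convex set. To see this, let $X_m^n=(X'_m,X''_m)$, $m=1,2$, consist of four independent uniform $n$-bit strings. Take $R_1=R_2=\ln2$, no side information, and
\[
d_1=1\{Y\ne(X'_1,X'_2)\},\qquad d_2=1\{Y\ne(X''_1,X''_2)\}.
\]
The levels $(0,1)$ and $(1,0)$ are achievable. For any code, let $p'_m$ be the probability that the true $X'_m$ has posterior probability at least $2^{-n/4}$ given message $m$, and define $p''_m$ likewise. Both events occur for at most $L_n^{(m)}2^{n/2}$ of the $2^{2n}$ source words, so $p'_m+p''_m\le1+o(1)$. By independence, $1-E[d_1]\le p'_1p'_2+o(1)$ and $1-E[d_2]\le p''_1p''_2+o(1)$. The product of these is at most $1/16+o(1)$, which excludes the levels $(1/2,1/2)$.
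\end{remark}

In Remark~\ref{re:BT}, each terminal pays separately for the number of criteria. The last theorem shows that this can be unavoidable, even when the decoder has ample randomness in its side information. Recall Wyner's common information \cite{Wyner},
\[
C(V;W)\eqdef\min_{V-Q-W}I(V,W;Q)\ge I(V;W).
\]
We use Cuff's channel synthesis theorem \cite{Cuff} in the case of no common randomness. It states that, for a memoryless pair $(V,W)$ and $R>C(V;W)$, there are privately randomized encoders of $V^n$ with rate at most $R$, and privately randomized decoders with output $Y^n$, such that $P_{V^nY^n}-P_{V^nW^n}$ tends to zero in total variation.

\begin{theorem}\label{th:single}
Let $(X_1,W_1),\dots,(X_M,W_M)$ and $S$ be mutually independent stationary memoryless sources. Let $K_n=\lceil\exp(e^{n\kappa})\rceil$, where $0\le\kappa<\min\{H(S),H(X_1),\dots,H(X_M)\}$, and let $\mathcal Y_n=\prod_m\mathcal W_m^n$. A rate tuple is $fa$-achievable for every family of $K_n$ criteria with levels $D_{n,k}=E[d_{n,k}(X^n,S^n,W_1^n,\dots,W_M^n)]$ if and only if
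\begin{equation}\label{eq:single}
R_m\ge\max\bigl\{I(X_m;W_m),\ \min\{\kappa,\,C(X_m;W_m)\}\bigr\}\quad\text{for every }m.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:single}, and let $B=\{m:C(X_m;W_m)\le\kappa\}$. Average the criteria over $W_m^n$ given $X_m^n$ for $m\in B$. Apply Theorem~\ref{th:region} to the averaged criteria, with $Z_n^{(m)}=W_m^n$ for $m\notin B$, with $Z_n^{(m)}$ constant for $m\in B$, and with $h_n$ returning $(W_m^n)_{m\notin B}$. Here $j_A=0$, and \eqref{eq:atom} holds because $\kappa<H(X_m)$. The resulting code has rate at most $\max\{I(X_m;W_m),\kappa\}\le R_m$ outside $B$, and rate zero in $B$.

For each $m\in B$, add an independent synthesis code of rate $C(X_m;W_m)+\gamma\le R_m+\gamma$ to produce the $m$th reproduction. This changes all distortions by $o(1)$, uniformly in $k$. Round the encoders with respect to their sources, and the decoder with respect to $S^n$. Since $\kappa$ is below all their entropies, \eqref{eq:round} bounds the cost by $2(M+1)\epsilon+o(1)$. Letting $\epsilon,\gamma\to0$ slowly proves achievability.

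For the converse, fix $m$ and write $(V,W)=(X_m,W_m)$. Let $U$ be the $m$th message and $Y^n$ the $m$th reproduction. We use only criteria that depend on $(V^n,Y^n)$. The other sources and $S^n$ are independent of $V^n$. Hence $V^n-U-Y^n$ is a Markov chain. Moreover, once the other sources and $S^n$ are fixed, $Y^n$ is a function of $V^n$ with at most $L_n^{(m)}$ values.

Suppose that $R_m<R'<I(V;W)$. The criterion \eqref{eq:test} with $N=e^{nR'}$ then has level tending to zero, while its mean under the code is at least $1-L_n^{(m)}/N\to1$. So $R_m\ge I(V;W)$.

Now suppose that $R_m<R'<\min\{\kappa,C\}$, where $C=C(V;W)$. Choose $0<\eta<(C-R')/3$, and put $L=\lceil e^{nR'}\rceil$ and $b=H(V,W)-C+3\eta>0$. Fix a finite set $\mathcal N$ of distributions on $\mathcal V\times\mathcal W$ such that every distribution $p$ satisfies $p\le e^\eta q$ pointwise for some $q\in\mathcal N$. Such a set is obtained by rounding probabilities up to a fine grid and normalizing. We use two kinds of criteria:
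\begin{itemize}
\item the relative frequency in $(v^n,y^n)$ of each letter of $\mathcal V\times\mathcal W$;
\item for each list $\mu_1,\dots,\mu_L$, in which every $\mu_u$ is a product of $n$ members of $\mathcal N$, the indicator of the set $\{(v^n,y^n):\max_u\mu_u(v^n,y^n)\ge e^{-nb}\}$.
\end{itemize}
Their number is at most $|\mathcal V||\mathcal W|+|\mathcal N|^{nL}$, which is below $K_n$ for large $n$ because $R'<\kappa$. Each set of the second kind has at most $Le^{nb}$ elements, and $R'+b<H(V,W)$. By the asymptotic equipartition property, the levels of these criteria tend to zero uniformly.

Assume that a sequence of codes meets all the criteria. We adapt Wyner's single-letterization \cite{Wyner}. Let $J$ be an independent uniform time index. The frequencies sum to one, so the first criteria force $P_{V_JY_J}\to P_{VW}$. Also $V_J-(U,J)-Y_J$ is a Markov chain. The pairs $(P_{V'W'},H(V',W'|Q))$ with $V'-Q-W'$ form the convex hull of the compact set $\{(p,H(p)):p\text{ is a product distribution}\}$, and hence a compact set. It follows that
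\begin{equation}\label{eq:usc}
\limsup_{n\to\infty}H(V_J,Y_J|U,J)\le H(V,W)-C .
\end{equation}
For large $n$, the message $U$ has at most $L$ values. For each of them, let $\mu_u=\prod_{t=1}^nq_{u,t}$, where $q_{u,t}\in\mathcal N$ and $P_{V_tY_t|U=u}\le e^\eta q_{u,t}$. Then \eqref{eq:usc} gives, for large $n$,
\[
E\Bigl[-\frac1n\ln\mu_U(V^n,Y^n)\Bigr]\le H(V_J,Y_J|U,J)+\eta\le b-\eta .
\]
By Markov's inequality, $\mu_U(V^n,Y^n)\ge e^{-nb}$ with probability at least $\eta/b$. So the criterion of this list has mean at least $\eta/b$ under the code, although its level tends to zero. This contradiction proves $R_m\ge\min\{\kappa,C\}$.
\end{proof}

\begin{remark}
The rates $I(X_m;W_m)$ and $C(X_m;W_m)$ are those of empirical coordination and of strong coordination without common randomness \cite{CPC}. Under the assumptions of Theorem~\ref{th:single}, the number of criteria moves the optimal rate between them with slope one in $\kappa$. A different interpolation, in which the tests have limited memory, is given as an inner bound in \cite{Cuff}.
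\end{remark}

\begin{thebibliography}{99}

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp. 471--480, 1973.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, no.~1, pp. 1--10, 1976.

\bibitem{Berger}
T.~Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}. New York: Springer-Verlag, 1977, pp. 171--231.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Berlin: Springer, 2003.

\bibitem{MK}
S.~Miyake and F.~Kanaya, ``Coding theorems on correlated general sources,'' \emph{IEICE Trans. Fundamentals}, vol. E78-A, no.~9, pp. 1063--1070, 1995.

\bibitem{IM}
K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion function with side information,'' \emph{IEICE Trans. Fundamentals}, vol. E85-A, no.~6, pp. 1387--1395, 2002.

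\bibitem{YQ1}
S.~Yang and P.~Qiu, ``An information-spectrum approach to multiterminal rate-distortion theory,'' arXiv:cs/0605006, 2006.

\bibitem{Mur}
J.~Muramatsu, ``Distributed source coding using constrained-random-number generators,'' arXiv:2401.13232, 2024.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, no.~5, 2021, arXiv:1812.03616.

\bibitem{YQ2}
S.~Yang and P.~Qiu, ``An enhanced covering lemma for multiterminal source coding,'' in \emph{Proc. IEEE Information Theory Workshop}, Chengdu, China, 2006, arXiv:cs/0610079.

\bibitem{Cuff}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, no.~11, 2013, arXiv:1208.4415.

\bibitem{SCP}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~4, 2016, arXiv:1408.4522.

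\bibitem{Ahl}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, pp. 159--175, 1978.

\bibitem{New}
I.~Newman, ``Private vs. common random bits in communication complexity,'' \emph{Inform. Process. Lett.}, vol.~39, pp. 67--71, 1991.

\bibitem{Rag}
M.~Raginsky, ``Empirical processes, typical sequences and coordinated actions in standard Borel spaces,'' arXiv:1009.0282, 2010.

\bibitem{DWW}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Elimination of randomization in certain statistical decision procedures and zero-sum two-person games,'' \emph{Ann. Math. Statist.}, vol.~22, pp. 1--21, 1951.

\bibitem{HWG}
Y.~Hamdi, A.~B. Wagner, and D.~G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.

\bibitem{NR}
G.~Noarov and A.~Roth, ``Optimal deterministic multicalibration and omniprediction,'' arXiv:2606.20557, 2026.

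\bibitem{Wyner}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, no.~2, pp. 163--179, 1975.

\bibitem{CPC}
P.~Cuff, H.~Permuter, and T.~Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~9, 2010, arXiv:0909.2408.

\end{thebibliography}

\end{document}
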